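# Short-term fairness: a register lower bound and a matching universal algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Chi, Hadzilacos and Toueg call a shared object *fair* if processes complete operations in proportion to their speeds, and they argue that one announce register promotes fairness cheaply. We determine the cost of fairness with $r$ registers, when the delays between steps are exponential and fairness is required in every interval of a polynomially long execution. For suitable speeds, any $n$-process queue that stores large items in $r$ registers and $m$ CAS objects is likely to spend $\Omega((n/m)^{1/(4r+2)}/\log^2 n)$ steps on some operation. Conversely, we give a randomized universal construction from $r$ registers and $O(\log^2 n)$ CAS objects of unbounded size. For all speeds, with high probability, its operations all take the same number $O(n^{1/(4r+2)}\log^2 n)$ of steps. So, with this many CAS objects, one register gives cost $n^{1/6}$ up to logarithmic factors, and $\Theta(\log n/\log\log n)$ registers are necessary and sufficient for polylogarithmic cost.

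## 1 Introduction

We ask how fair and how fast a shared object can be when its processes call for help through a few registers. We first prove a lower bound for queues, and then give a universal algorithm that matches it up to logarithmic factors when there are few CAS objects. The rest of this section explains the question, the results and their assumptions.

### 1.1 Background

A non-blocking object may starve a process forever. Stochastic schedulers prevent this for the usual read-and-CAS retry loops [3], but they do not make these loops fair: a process that is $x$ times as fast as another completes about $x^2$ times as many operations [4].

Chan, Chi, Hadzilacos and Toueg [9] define an implementation to be *fair* if this ratio is about $x$. They give a queue that is *differentiated 2-nonblocking* (2-DNB), meaning that two processes make progress for each type of operation, and a 2-nonblocking universal construction. In both, competing processes overwrite one another's calls for help in a single announce register. A heuristic argument, and experiments with up to 16 processes and exponential delays, suggest that this mechanism buys fairness for a small loss of throughput.

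The heuristic does not extend to large systems. In Appendix A we show that the ratio $x^2$ reappears in the queue of [9]. This leaves open whether a better use of the register, or of a few registers, would succeed.

With enough memory the problem is easy. Combining trees of $\Theta(n)$ large objects complete each operation in $O(\log n)$ steps [1, 12], and padding all operations to the same length makes them fair. Wait-free implementations of counters and queues from reads, writes and CAS do need $\Omega(n)$ objects [10], but the proof uses an adversarial schedule.

For stochastic schedulers, the bounds of [3, 4] concern one family of algorithms. The closest general trade-off that we know is due to Bender et al. [7]. They show that primitives with space $M$ and high-probability latency $L$ have expected latency $\Omega(\log_{ML} n)$, in a model where speeds are roughly equal and concurrent writes wait in a queue. Our model charges nothing for contention, and the cost comes from unequal speeds.

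### 1.2 Fairness in every interval

The definition in [9] does not fix a time scale. As in the literature on fair queueing [13], we require fairness in every interval. Suppose that the system completes one operation per $L$ steps. Then the fair share of a process that takes $S$ steps is $S/L$ operations. We call an execution *$L$-fair* if each process gets this share, rounded down, in every interval. Equivalently, no operation takes more than $L$ steps of its own process.

The best achievable $L$ is thus the inverse of the best throughput that can be shared fairly. If processes may fall a further $B$ operations behind their shares, our lower bound applies to $(B+1)L$. It does not apply to averages over an infinite run, which allow an algorithm to neglect groups of processes in turn for long periods.

### 1.3 A lower bound

Consider any linearizable non-blocking queue built from $r$ read/write registers and $m$ CAS objects. We give speeds for which, with probability at least $1/2$, the first $n^2$ steps are not $L$-fair unless

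$$L=\Omega\big((n/m)^{1/(4r+2)}/\log^2 n\big)$$

(Theorem 3). The algorithm may be randomized, may know the speeds, and may use base objects of unbounded size. The proof enqueues random $n^3$-bit integers. Their size is immaterial for algorithms whose behaviour does not depend on which distinct items they are given.

Every mutable cell counts as a base object, while immutable records can be regarded as part of the objects that point to them. For example, the universal construction of [9] has $r=m=1$ once its responses are stored in its CAS object. No redesign with these resources can achieve $L=o(n^{1/6}/\log^2 n)$.

### 1.4 A matching algorithm

For every $r$, we give a randomized universal construction with $r$ registers, $O(\log^2 n)$ CAS objects, and $L=O(n^{1/(4r+2)}\log^2 n)$. It knows $n$ but not the speeds. When operations are invoked back to back, with high probability each of polynomially many operations takes *exactly* $L$ steps (Theorem 13). The construction is also 2-DNB with probability 1 under any scheduler. It stores sets of operations in single objects, so it settles the step complexity but is not meant as a practical algorithm.

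With this many CAS objects, and up to logarithmic factors, the optimal $L$ for a queue is therefore as follows.

| Registers | $0$ | $1$ | $2$ | $r$ |
|---|---|---|---|---|
| Optimal $L$ | $n^{1/2}$ | $n^{1/6}$ | $n^{1/10}$ | $n^{1/(4r+2)}$ |

### 1.5 Announce registers and fairness

The exponent has a simple explanation. Scale the speeds to sum to 1, group processes of similar speed, and call the total speed of a group its *weight*. A large group must combine its operations, and it cannot wait for much slower processes to do this for it.

Suppose that a register is written at rate $\rho$. A group of weight above $\rho L$ cannot write to it even once per operation. A group of weight below $\rho/L$ has its writes erased before its members read them. So one register serves a range of weights of ratio $L^2$. A CAS object can carry new values at the birthday rate, which may be as low as $1/\sqrt n$, and this serves weights up to $L/\sqrt n$. Covering the remaining weights takes $L^{2r}\ge\sqrt n/L$, that is, $L^{4r+2}\ge n$.

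The lower bound is a stochastic form of the covering argument of Burns and Lynch [8]. The scheduler cannot hold back a writer, but a crowd of slow writers has a similar effect. Simulating a register by a CAS object does not evade the bound, because the simulation changes which of several concurrent writes survives.

## 2 Model sketch

There are $n\ge2$ processes. They share $r$ *registers*, which support read and write, and $m$ *CAS objects*, which support read and compare&swap. A CAS returns the previous value of the object. Values are unbounded.

A *step* is one access to a shared object. After each step, a process computes locally, and it may flip coins, return, and invoke its next operation. It is then *poised* to take a specific step with specific arguments. Processes have no access to the time, and every operation takes at least one step.

Implementations must be linearizable in all executions. The lower bound also assumes *solo termination*: from any reachable configuration, any process can finish its operation by running alone, for some outcome of its coins. Every non-blocking implementation has this property.

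To measure performance we use the scheduler of the experiments in [9]. Process $q$ has a *speed* $s_q>0$ and takes its steps at the points of an independent Poisson process of rate $s_q$. Equivalently, each step goes to $q$ with probability proportional to $s_q$, as in [4]. All processes invoke operations back to back from time 0. Logarithms are in base 2.

**Definition 1.** A finite execution is *$L$-fair* if, in each of its intervals, every process that takes $S$ steps completes at least $\lfloor S/L\rfloor$ operations. Equivalently, no operation takes $L$ steps and remains pending.

**Definition 2** ([9]). An execution is *2-DNB* if, whenever an operation of some type $T$ takes infinitely many steps, there are two processes that each complete infinitely many operations of type $T$.

## 3 A lower bound for shared queues

**Theorem 3.** *There is a constant $c>0$ with the following property. Let $r\ge0$, $m\ge1$ and $L$ be integers such that*

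$$1\le L\le c\,(n/m)^{1/(4r+2)}/\log^2 n .$$

*Then there are speeds for which the following holds for every linearizable, solo-terminating, possibly randomized queue built from $r$ registers and $m$ CAS objects. If all processes enqueue independent uniform $n^3$-bit integers, then with probability at least $1/2$ the first $n^2$ steps are not $L$-fair.*

### 3.1 Description of the hard system

**The speeds.** Let $\lambda=\lfloor(n/(4m))^{1/(4r+2)}\rfloor$. For small $c$, the hypothesis gives

$$L/\lambda\le 4c/\log^2n,\qquad r+1\le\log n,\qquad \lambda^2\le n/4. \tag{1}$$

In particular $\lambda\ge(\log^2 n)/(4c)$, so we may assume that $\lambda$ and $n$ are large.

For $0\le j\le r$, *class $j$* consists of $n_j$ processes of speed $\sigma_j$ and has weight $W_j$, where

$$n_j=m\lambda^{4j+2},\qquad \sigma_j=\lambda^{-2j},\qquad W_j=n_j\sigma_j=m\lambda^{2j+2}.$$

Later classes are slower but heavier, and $W_0+\dots+W_j\le2W_j$. The sum of the squares of the speeds is $Q=(r+1)m\lambda^2$.

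The classes contain at most $n/2$ processes. The remaining processes are so slow that, with probability at least $0.99$, none of them takes a step by time $t^*=\lambda^{2r+2}$. We condition on this event and call them *idle*. The expected number of steps by time $t^*$ is at most $2W_rt^*\le n\lambda^2/2\le n^2/8$.

**The phases.** The *$j$-load* of a register is the total speed of the processes in classes above $j$ that are poised to write it. The register is *$j$-flooded* if its $j$-load is at least $\lambda W_j$.

For the analysis, we divide the execution into phases $r,r-1,\dots,0$. Phase $j$ starts at a stopping time, with a set $F$ of $r-j$ registers that are $j$-flooded. Phase $r$ starts at time 0 with $F=\emptyset$. From the start of phase $j$ we mark off $K$ consecutive *windows* of length $\tau$, where

$$K=\lambda\lceil\log n\rceil,\qquad \tau=4L/\sigma_j .$$

By (1),

$$K\tau\le\lambda^{2j+2}/2 . \tag{2}$$

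Hence all windows of all phases end by time $t^*$.

Phase $j$ *succeeds* at the first time, from its start to the end of its last window, when some register outside $F$ is $(j-1)$-flooded. If the registers of $F$ are also $(j-1)$-flooded at that time, we add one such new register to $F$ and start phase $j-1$. Otherwise we stop. A phase that does not succeed *expires*. Phase 0 must expire, because its set $F$ contains every register.

We will show that a phase is unlikely to expire in an $L$-fair execution. In the next two subsections we fix a phase $j$ and condition on the history up to its start. Processes in classes above $j$ are called *slow*.

**Sinks and merges.** The following terms refer to one window $I$.

A write to a register of $F$ is *fresh* unless it is the first step in $I$ of a slow process. A register of $F$ is *fresh* while its latest write is a fresh write of $I$, and a read of it during that time is a *fresh read*. The value returned by any other read of a register of $F$ was already determined at the start of $I$.

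The *old* values of a CAS object are its value at the start of $I$ and the expected values of the CAS steps poised on it at that time. There are at most $n+1$ of them. All other values are *new*.

A step of $I$ is a *sink* if it is one of the following:

- the last write in $I$ to a register of $F$;
- a write to a register outside $F$; or
- the first step in $I$ to store a particular new value in a particular CAS object.

A *merge* is a fresh read that is either taken by a process that is not slow, or taken by a slow process as neither its first nor its last step in $I$.

Informally, a sink can save a batch of items and a merge can join two batches. We show next that each enqueue of class $j$ must be paid for by one or the other.

### 3.2 Proof that enqueues need sinks or merges

The *needed* steps of $I$ form the smallest set that contains the sinks and is closed under the following rule. If a step of $q$ is needed, then so is every write that $q$ read in an earlier fresh read of $I$.

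**Lemma 4.** *Let $p$ be in class $j$. With probability at least $1-2^{-n}$, the following holds. If at most $n^2$ steps are taken by the end of $I$, and the first enqueue that $p$ invokes in $I$ returns in $I$, then $p$ has a needed step.*

*Proof.* Let $v$ be the item of that enqueue. Fix the history before $I$, a schedule with at most $n^2$ steps, all coins, and all items other than $v$. Then $v$ is still uniform, and it determines the execution. Call $v$ *bad* if the enqueue returns in $I$ and $p$ has no needed step.

We give a *source* to the value returned by each read or CAS in $I$, and to the value of each object at the end of $I$. For a register, the source is the latest preceding write to it in $I$, or "initial" if there is none. For a CAS object, it is the index of the value among the old values, or else the sink that first stored the value. The table of sources has at most $2n^2$ entries, each with at most $2n^2$ possibilities.

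Suppose that two bad items $v$ and $v'$ give the same table. We show by induction on time that each step needed under $v$ is the same access, with the same arguments, under $v'$. Such a step belongs to some $q\ne p$. Consider the earlier steps of $q$ in $I$, in order. The source of each response is an initial value, an old value, the first step of a slow process, or an earlier needed step. The first three do not depend on $v$, and the fourth is covered by induction. So $q$ receives the same responses in both executions and reaches the same state.

The source of each final value is an initial value, an old value or a sink. Hence $v$ and $v'$ leave the same shared memory at the end of $I$.

Now let an idle process run alone from the end of $I$, finish its enqueue, and dequeue until the queue is empty. Its initial state does not depend on $v$, so the same solo run is possible for all bad items with a given table. This run returns at most $n^2+n$ items. By linearizability it returns $v$, because the enqueue of $v$ has completed and nobody else has dequeued.

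So there are at most $(2n^2)^{2n^2+1}$ bad items among $2^{n^3}$. For large $n$ this fraction is below $2^{-n}$. ∎

**Lemma 5.** *The number of processes of class $j$ that have a needed step in $I$ is at most the number of sinks and merges in $I$.*

*Proof.* For each process $q$ that has a needed step, let $e_q$ be its last one, and define $\varphi(q)$ as follows. If $e_q$ is a sink, let $\varphi(q)=e_q$. Otherwise, choose a fresh read $f$ of $e_q$ by a process $q'$ that has a needed step after $f$. If $f$ is a merge, let $\varphi(q)=f$. If it is not, then $q'$ is slow and $f$ is its first step in $I$, and we let $\varphi(q)=q'$.

The map $\varphi$ is injective, because a sink belongs to one process, a read returns one write, and a process has one first step. No process of class $j$ is in its image. So iterating $\varphi$ from a process of class $j$ never cycles and ends at a sink or a merge. Different starting points have different ends. ∎

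### 3.3 Proof that sinks and merges are rare

A slow process makes a *request* on $X\in F$ each time it becomes poised to write $X$. If it is already so poised when the phase starts, it makes a request then. Let $\Lambda_X(t)$ be the sum, over the requests on $X$ up to time $t$, of the speed of the requesting process. This function is nondecreasing, and it starts at $\lambda W_j$ or more.

The phase is *regular* if the following hold throughout its $K$ windows.

- **(R1)** The $j$-load of each $X\in F$ at each time $t$ is at least $\Lambda_X(t)/4$.
- **(R2)** The sum of $\tau s_q^2$, over the slow processes $q$ that have taken a step in the current window, is at most $W_j$.
- **(R3)** In each window, at least $n_j/2$ processes of class $j$ take at least $2L$ steps.

**Lemma 6.** *The phase is regular with probability at least $1-1/n$.*

*Proof.* For (R1), fix $X\in F$ and list its requests in order. We may draw the delay of each request when it is made, keeping it hidden from the algorithm. Let $Y_i=1$ if the $i$-th delay exceeds $K\tau$, and $Y_i=0$ otherwise. A request with $Y_i=1$ contributes to the load until the last window ends. By (2), given everything drawn earlier, $Y_i=1$ with probability at least $e^{-1/2}$.

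Let $a_i\in(0,1]$ be the speed of the requesting process divided by $\sigma_{j+1}$. The conditional expectation of $e^{-a_iY_i}$ is at most

$$1-e^{-1/2}(1-e^{-a_i})\le e^{-a_i/3}.$$

So $\exp\big(\sum_{i\le k} a_i(1/3-Y_i)\big)$ is a supermartingale in $k$. If (R1) fails for $X$, then some prefix of the list has $\sum a_iY_i<\frac14\sum a_i$ and $\sum a_i\ge\lambda$. The supermartingale then exceeds $e^{\lambda/12}$. By the maximal inequality, this has probability at most $e^{-\lambda/12}$.

For (R2), the sum at the end of a window has independent terms in $[0,1]$. Its mean is at most

$$\tau^2\sum_{i>j}n_i\sigma_i^3\le32(L/\lambda)^2W_j\le W_j/2 .$$

By Chernoff's bound, it exceeds $W_j$ with probability at most $e^{-W_j/6}$.

For (R3), the number of steps that a process of class $j$ takes in a window is Poisson with mean $4L$. By Chebyshev's inequality, it is at least $2L$ with probability at least $5/9$. So (R3) fails in a given window with probability $e^{-\Omega(n_j)}$.

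We have $K\le n$, and $W_j$, $n_j$ and $\lambda$ are all at least $(\log^2n)/(4c)$. A union bound completes the proof. ∎

Let $\theta$ be the first time at which the phase succeeds, (R1) or (R2) fails, or the last window ends. Let $Z$ be the number of sinks and merges up to time $\theta$, over all windows of the phase.

**Lemma 7.** $\mathbb E[Z]\le160(r+1)\,Kn_jL/\lambda$.

*Proof.* Put $u=\tau W_j/\lambda=4n_jL/\lambda$. We must show that $\mathbb E[Z]\le40(r+1)Ku$. The first claim is a birthday bound in the spirit of [3, 4], but it holds for every algorithm.

**Claim 7.1.** *The expected number of sinks on CAS objects in a window is at most $m+2\tau\sqrt{mQ}$.*

*Proof of Claim 7.1.* Whenever a step in the window leaves its process $q$ poised to CAS an object $C$ with expected value $x$, add $s_q$ to the *demand* of the pair $(C,x)$. The expected total demand is at most $\tau Q$. Let $\gamma=\sqrt{Q/m}$, and call a pair *popular* once its demand exceeds $\gamma$. In expectation, at most $\tau Q/\gamma$ pairs become popular.

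If $x$ is new for $C$, then every process poised to replace $x$ in $C$ became so during the window. Hence, while $C$ holds a new value whose pair is not popular, successful CAS steps on $C$ occur at rate at most $\gamma$. Over all objects, the expected number of such steps is at most $m\gamma\tau$.

Each new value stored in an object is its final value, or becomes popular, or is replaced while not popular. The expected number of these sinks is therefore at most $m+\tau Q/\gamma+m\gamma\tau$. ∎

**Claim 7.2.** *For each $X\in F$, the expected time before $\theta$ during which $X$ is fresh is at most $12K\tau/\lambda$.*

*Proof of Claim 7.2.* Consider a write to $X$ at time $t<\theta$. By (R1), from then until $\theta$ the register is written at rate at least $\Lambda_X(t)/4$. So the expected time until the next write or $\theta$, whichever is first, is at most $4/\Lambda_X(t)$. We sum this bound over the fresh writes.

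Processes that are not slow take at most $2W_jK\tau$ steps in expectation. Since $\Lambda_X\ge\lambda W_j$, they contribute at most $8K\tau/\lambda$.

A fresh write of a slow process $q$ carries out a request that $q$ made after a step in the same window. Given the history up to a request, it is carried out within time $\tau$ with probability at most $s_q\tau$. Let $\Lambda_0<\Lambda_1<\dots<\Lambda_{\rm end}$ be the successive values of $\Lambda_X$ over the $K$ windows. The request that raises it to $\Lambda_i$ has $s_q=\Lambda_i-\Lambda_{i-1}$. So the slow processes contribute at most

$$4\tau\,\mathbb E\sum_{i\ge1}\frac{\Lambda_i-\Lambda_{i-1}}{\Lambda_i}\ \le\ 4\tau\,\mathbb E\ln\frac{\Lambda_{\rm end}}{\Lambda_0}.$$

By (2),

$$\mathbb E[\Lambda_{\rm end}]\le\Lambda_0+K\tau Q\le\big(1+(r+1)\lambda/2\big)\Lambda_0\le n\Lambda_0 .$$

By Jensen's inequality, their contribution is at most $4\tau\ln n\le4K\tau/\lambda$. ∎

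We now count the merges. They occur only while some register of $F$ is fresh. Processes that are not slow take steps at total rate at most $2W_j$. A slow process $q$ that has already stepped in the window steps again at rate $s_q$, and such a step is followed by yet another in the window with probability at most $s_q\tau$. By (R2), the products $\tau s_q^2$ sum to at most $W_j$. So, by Claim 7.2, the expected number of merges is at most

$$3W_j\cdot r\cdot12K\tau/\lambda=36rKu .$$

It remains to count the sinks. Before $\theta$, no register outside $F$ is $(j-1)$-flooded, so classes $j$ and above write each of them at rate below $W_j/\lambda$. The classes below $j$ have total speed at most $2W_j/\lambda^2\le W_j/\lambda$. This gives at most $(r+1)u$ expected writes outside $F$ per window.

The other sinks of a window number at most $r+m+2\tau m\lambda\sqrt{r+1}$ in expectation, by Claim 7.1. Since $m\lambda\le W_j/\lambda$ and $m\le u$, this is at most $3(r+1)u$. The total over the $K$ windows, merges included, is at most $40(r+1)Ku$. ∎

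### 3.4 Proof of the lower bound

*Proof of Theorem 3.* Call phase $j$ *exceptional* if it starts and one of the following happens:

- it is not regular;
- the statement of Lemma 4 fails for some window and some process of class $j$; or
- $Z\ge Kn_j/2$.

By Lemmas 4, 6 and 7 and Markov's inequality, this has probability at most $2/n+320(r+1)L/\lambda$. By (1), some phase is exceptional with probability at most $2(\log n)/n+1280c$.

Suppose that no phase is exceptional, that at most $n^2$ steps are taken by time $t^*$, and that these steps are $L$-fair. We derive a contradiction.

If phase $j$ succeeds, then by (R1) every register of $F$ has $(j-1)$-load at least $\lambda W_j/4\ge\lambda W_{j-1}$. So phase $j-1$ starts. Since phase 0 cannot succeed, some phase $j$ expires. Its time $\theta$ is the end of its last window.

In each of its windows, by (R3), at least $n_j/2$ processes of class $j$ take $2L$ steps. By fairness, each of them completes its pending enqueue and also the next one. By Lemma 4 each has a needed step, so by Lemma 5 the window has at least $n_j/2$ sinks and merges. Hence $Z\ge Kn_j/2$, a contradiction.

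More than $n^2$ steps are taken by time $t^*$ with probability at most $1/8$. Allowing also for the idle processes, the first $n^2$ steps are $L$-fair with probability at most

$$0.01+1/8+2(\log n)/n+1280c .$$

This is below $1/2$ when $c$ is small. ∎

## 4 A fair 2-DNB universal algorithm

We implement any object given by a deterministic sequential specification with a constant number of operation types. Let

$$\mu=n^{1/(4r+2)},\qquad \kappa=2\lceil\log n\rceil+5,\qquad L=\lceil C_3\,\mu\kappa^2\rceil ,$$

where $C_1\ll C_2\ll C_3$ are large integer constants. In the analysis we scale time so that the speeds sum to 1.

The algorithm uses three known techniques: estimation by geometric sampling [11], epidemic spreading [2, 5], and the double refresh [1, 12]. The new part is the way that groups of different speeds share the registers and CAS objects.

### 4.1 Description of the algorithm

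Processes first sort themselves into classes of similar speed. Each class spreads its operations among its members, through a channel that suits its weight. Once all members know an operation, it no longer matters which of them wins a CAS.

**Data structures.** Besides the registers $R_1,\dots,R_r$, there are the following $O(\kappa^2)$ CAS objects.

- The *log* $H$ holds a sequence of operations, initially empty.
- The *boxes* hold sets of operations, initially empty. There is a box $S[a]$ for each $1\le a\le\kappa$, and there are boxes $P[T,1]$ and $P[T,2]$ for each type $T$.
- The *gates* are $G[a,h]$, for $1\le a\le\kappa$ and $1\le h\le2\kappa$, and $G_\infty$. They are initially $\bot$.
- The *meters* $M_0,\dots,M_\kappa$ are arrays of $\kappa$ bits each.
- The *estimates* $E[1],\dots,E[\kappa]$ are initially $\bot$.

Operations carry unique identifiers. Each process has a growing local set $\mathit{Known}$, to which it adds each operation that it invokes.

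A process runs nine threads: *feed*, *class-feed*, *calibrate*, *send*, *receive*, *look*, *clear*, *adopt* and *main*. Their states persist between operations. For each step the process picks one thread uniformly at random. A thread with nothing to do makes a dummy read.

**Calibration.** To *feed* a meter, a process picks $h\in\{1,\dots,\kappa\}$ with probability $2^{-h}$, doing nothing with the remaining probability. It then picks a random bit $b$ and applies $\mathrm{CAS}(1-b,b)$ to bit $h$. This leaves $b$ there.

To *measure* a meter, a process reads each bit $C_1\kappa+1$ times. The result is the least $h$ for which fewer than a quarter of the consecutive pairs of reads differ, or $\infty$ if there is no such $h$.

The feed thread always feeds $M_0$. The calibrate thread first measures $M_0$, and the result $a$ is the *class* of the process. If $a$ is finite, the class-feed thread feeds $M_a$ from then on, and the calibrate thread continues as follows. It waits for $C_2\kappa^2$ of its own steps and measures $M_a$. If the result $h$ is finite, it applies $\mathrm{CAS}(\bot,2^{h-a})$ to $E[a]$ and then reads $E[a]$. We write $w_a$ for the value read, which is the same for all members of the class.

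The send and receive threads start when the calibrate thread has finished and, for a finite class, has obtained $w_a$.

**Heavy classes.** A finite class $a$ is *heavy* if $w_a>\mu^{-2\ell}$ for some $1\le\ell\le r$. Take the least such $\ell$, and let $\rho_\ell=\mu^{1-2\ell}$. The send thread writes $\mathit{Known}$ to $R_\ell$ with probability $\min(1,\rho_\ell/w_a)$. The receive thread reads $R_\ell$ and adds its contents to $\mathit{Known}$.

**Light classes.** The other finite classes are *light*. To *deposit* in a gate is to apply $\mathrm{CAS}(\bot,(\mathit{Known},\mathit{tag}))$ to it, with a tag that has never been used. With probability $1/\mu$, the send thread deposits in $G[a,h]$ for a uniform $h$. The receive thread reads $G[a,h]$ for a uniform $h$ and adds its contents to $\mathit{Known}$.

All processes help to reopen these gates, from time 0. The look and clear threads each pick a uniform $a\le\kappa$, and pick $h\le2\kappa$ with probability $2^{-h}$. The look thread reads $G[a,h]$ into a local variable $y[a,h]$, initially $\bot$. The clear thread applies $\mathrm{CAS}(y[a,h],\bot)$ to $G[a,h]$.

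**Class $\infty$.** The send thread of these very slow processes deposits in $G_\infty$. The adopt thread of each process of finite class alternates between two steps. It reads $G_\infty$ and adds the contents to $\mathit{Known}$, and it tries to CAS $G_\infty$ from the value read to $\bot$.

**The main thread.** This thread repeats the following round.

```
procedure ROUND
1   T := type of the pending operation
2   if the class a is known and finite then ADD(S[a])
3   if ADD(P[T,1]) fails then ADD(P[T,2])
4   REFRESH; REFRESH
5   view := H.read()

procedure ADD(B)                  { fails if its CAS fails }
6   z := B.read()
7   B.CAS(z, z ∪ Known)           { Known as of this step }

procedure REFRESH
8   z := H.read()
9   read every box
10  H.CAS(z, z followed by the operations read that are not in z)
```

An operation returns as soon as it appears in $\mathit{view}$ and has taken at least $L$ steps, counting all threads. Its response is computed by applying the operations of $\mathit{view}$, in order, to the initial state.

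### 4.2 Proof of linearizability

**Theorem 8.** *The algorithm is linearizable.*

*Proof.* The log changes only by appending operations that it does not contain. An operation can enter it only after being invoked, and returns only after entering it. Linearize each operation in the log at the time it enters, breaking ties by log order, and discard the other pending operations. Every response is the one determined by this order. ∎

### 4.3 Proof of liveness: the 2-DNB property

**Lemma 9.** *An operation that is in a box when a process starts line 4 is in $H$ when that process finishes line 4.*

*Proof.* Boxes only grow, so this is clear if either CAS on $H$ succeeds. Otherwise $H$ changes during each of the two refreshes. Since $H$ only grows, a process that changes it during the second refresh read it after the change during the first. It then read the boxes, so the value it installs contains the operation. ∎

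**Theorem 10.** *Under any scheduler, the execution is 2-DNB with probability 1.*

*Proof.* With probability 1, each process that takes infinitely many steps performs infinitely many rounds. Suppose that an ADD on line 3 succeeds in a round of such a process. By Lemma 9, the operation that was pending at the start of the round eventually returns. So a process that changes $P[T,1]$ or $P[T,2]$ infinitely often completes infinitely many operations of type $T$.

Now suppose that an operation of type $T$ takes infinitely many steps. Its process fails on $P[T,2]$ infinitely often, so some process $p$ changes $P[T,2]$ infinitely often. Each time, $p$ has just failed on $P[T,1]$. So some $p'\ne p$ changes $P[T,1]$ infinitely often. Both $p$ and $p'$ complete infinitely many operations of type $T$. ∎

### 4.4 Proof of fairness

We now use the stochastic scheduler. By Poisson splitting, we may give each thread of $q$ an independent Poisson clock of rate $s_q/9$, and split these clocks further according to the random choices of the threads.

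"With high probability" (w.h.p.) means with probability at least $1-n^{-b}$ for any desired constant $b$. The other constants may depend on $b$.

**Lemma 11.** *W.h.p., the following hold.*

1. *Every process $q$ finishes calibration by time $O(\kappa^2/s_q)$.*
2. *If $q$ has finite class $a$, then $2^{-a-1}<s_q<2^{2-a}$. If it has class $\infty$, then $s_q<2^{1-\kappa}$.*
3. *Every member of a finite class $a$ obtains $w_a$, and $w_a$ is within a factor of 8 of the total speed of the class.*

*Proof.* Calibration takes $O(\kappa^2)$ steps of one thread, so (1) follows from the Poisson tail bound.

Suppose that $q$ measures a meter while it is fed by a fixed set of processes of total speed $W\ge s_q$. Put $x=2^{-h}W/s_q$. Between consecutive reads of bit $h$, that bit is fed with probability $x/(1+x)$. So the consecutive pairs differ independently, each with probability $x/(2+2x)$. This is at least $1/3$ if $x\ge2$, and at most $1/6$ if $x\le1/2$. By Chernoff's bound, w.h.p. a finite result $h$ satisfies

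$$2^{h-2}<W/s_q<2^{h+1}, \tag{3}$$

and the result is $\infty$ only if $W/s_q>2^{\kappa-1}$. For $M_0$ we have $W=1$, which proves part 2.

The speeds in a finite class thus differ by a factor of at most 8. Since $C_2\gg C_1$, w.h.p. all members of the class of $q$ finish measuring $M_0$ before $q$ finishes waiting. Condition on all measurements of $M_0$ and on the wait of $q$. The class-feed clocks and the later calibrate steps of $q$ remain independent Poisson processes.

So the estimate above applies to the second measurement of $q$, with $W$ the total speed of its class. The result is finite, because $W/s_q\le8n<2^{\kappa-1}$. Combining (3) with part 2 proves part 3. ∎

The three calibration threads use no data from the others. We fix their entire history, assume that it satisfies Lemma 11, and use only the randomness of the other six threads.

**Lemma 12.** *Suppose that, at some stopping time, all members of a finite class $a$ have finished calibration and one of them knows an operation $o$. Then w.h.p. $o$ is in $H$ within further time $O(2^a\mu\kappa^2)$.*

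*Proof.* Let the class have $N$ members, and write $w=w_a=\Theta(N2^{-a})$. We divide time into equal *slots*. A member is *informed* in a slot if it knows $o$ at the start of the slot. Let $\alpha$ be the number of informed members.

**Claim 12.1.** *There are $x>0$ and $\pi=\Omega(xw/(\kappa\mu))$ such that slots of length at most $4x$ have the following property. Given the past, a new member learns $o$ during the slot with probability at least $\pi\,\alpha(N-\alpha)/N^2$.*

*Proof of Claim 12.1.*

*Case 1: the class is heavy.* Suppose that it uses $R_\ell$, and let $\rho=\rho_\ell$. The choice of $\ell$ gives $\rho/\mu<w\le8\rho\mu$. Each class that uses $R_\ell$ writes it at rate at most $\rho$, so the total rate of writes to it is at most $\kappa\rho$.

Let $x=1/(\kappa\rho)$ and $\eta=x\min(w,\rho)\le1$. A slot has two parts of length $x$. The following events are independent.

- An informed member writes $R_\ell$ in the first part. This has probability $\Omega(\eta\alpha/N)$.
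- No process other than the informed members writes $R_\ell$ in the slot. This has probability at least $e^{-2}$.
- An uninformed member receives from $R_\ell$ in the second part. This has probability $\Omega(\eta(N-\alpha)/N)$.

If all three occur, a new member learns $o$. Moreover,

$$\eta^2=\frac{x\min(w,\rho)^2}{\kappa\rho}=\Omega\Big(\frac{xw}{\kappa\mu}\Big).$$

*Case 2: the class is light.* Then $w\le8\mu^{-2r}=8\mu/\sqrt n$, where the factor 8 covers $r=0$. Let $x=\kappa\mu/w$, so that we need $\pi=\Omega(1)$. On each gate of the class, each member deposits at rate $\Theta(1/(Nx))$ and receives at least as often.

In time $x$, the expected number of looks at $G[a,h]$ by a process $q$ is

$$u_q=2^{-h}s_q\,\mu/(9w),$$

and the same holds for clears. The vector of all speeds satisfies $1/\sqrt n\le\|s\|_2\le1$. So $\|u\|_2\ge1/144$ for $h=1$. Since $w>2^{-\kappa-4}$ and $\mu\le\sqrt n$, we have $\|u\|_2\le1$ for $h=2\kappa$. Fix an $h$ with $1/144\le\|u\|_2\le1$, and consider only accesses to $G[a,h]$.

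A slot has four parts of length $x$. The following events are independent.

- Some process looks in part 1 and clears in part 2. This has probability $1-\prod_q\big(1-(1-e^{-u_q})^2\big)=\Omega(1)$.
- No process both looks and clears during parts 3 and 4. This has probability $\prod_q\big(1-(1-e^{-2u_q})^2\big)=\Omega(1)$.
- Nobody deposits in parts 1 and 2, and no uninformed member deposits in part 3. This has probability $\Omega(1)$.
- An informed member deposits in part 3. This has probability $\Omega(\alpha/N)$.
- An uninformed member receives in part 4. This has probability $\Omega((N-\alpha)/N)$.

If all five occur, the gate holds $\bot$ after part 2, and an informed member fills it in part 3. The tag is new, so only a later look followed by a clear of the same process could remove the value. It therefore survives part 4, and a new member learns $o$. ∎

By the claim, the number of slots until all members know $o$ is dominated by a sum of independent geometric variables $Y_\alpha$, for $1\le\alpha<N$. Their parameters are

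$$p_\alpha=\pi\alpha(N-\alpha)/N^2\ \ge\ p_*=\pi/(2N).$$

We have $\mathbb E[e^{p_*Y_\alpha/2}]\le e^{p_*/p_\alpha}$ and $\sum_\alpha p_*/p_\alpha=O(\log n)$. By Markov's inequality, w.h.p. the sum is $O((N/\pi)\log n)$. These slots take time $O(N\mu\kappa^2/w)=O(2^a\mu\kappa^2)$.

Now consider the next round that some member starts. Its ADD on $S[a]$ either succeeds, or fails because another member changes $S[a]$ during it. Both members know $o$, so in either case $o$ is then in $S[a]$. By Lemma 9, $o$ is in $H$ at the end of the round. This takes $O(\kappa)$ main steps, and so time $O(2^a\kappa)$ w.h.p. ∎

**Theorem 13.** *For every constant $\beta$, the constants of the algorithm can be chosen so that the following holds for all $n$, all $r$ and all speeds. With probability at least $1-n^{-\beta}$, each of the first $n^\beta$ operations of every process takes exactly $L=O(n^{1/(4r+2)}\log^2n)$ steps.*

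*Proof.* Fix a process $q$ and an index $i$, and let $o$ be the $i$-th operation of $q$. We first show that w.h.p. $o$ enters $H$ within time $O(\mu\kappa^2/s_q)$ of its invocation. If $q$ has finite class $a$, then $2^a=\Theta(1/s_q)$, and this follows from Lemmas 11 and 12.

Suppose that $q$ has class $\infty$. Every finite class $a$ then has $2^a=O(1/s_q)$. So $q$ and all finite classes finish calibration by time $O(\kappa^2/s_q)$. The fastest process $f$ has speed at least $1/n$, so its class is finite. The total speed of class $\infty$ is at most $1/n$.

After these calibrations and the invocation of $o$, consider slots with three parts of length $n$. Given the past, the following events all occur in a slot with probability $\Omega(ns_q)$.

- In part 1, nobody deposits in $G_\infty$, and $f$ takes at least three adopt steps.
- In part 2, $q$ deposits and nobody else does.
- In part 3, $f$ takes at least three adopt steps.

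In such a slot, the gate is empty after part 1, and $q$ places $o$ in it in part 2. Either $f$ reads this value, or another process of finite class removes it after reading it. So w.h.p. some process of finite class knows $o$ within time $O((\log n)/s_q)$. Lemma 12 then gives the required bound.

Once $o$ is in $H$, process $q$ sees it within $O(\kappa)$ main steps, which w.h.p. take time $O(\kappa/s_q)$. In time $O(\mu\kappa^2/s_q)$ from the invocation, $q$ takes $O(\mu\kappa^2)$ steps w.h.p. For large $C_3$ this is at most $L$, and so $o$ returns at exactly its $L$-th step. A union bound over $q$ and $i$ completes the proof. ∎

Theorems 3 and 13 together give the following.

**Corollary 14.** *Consider linearizable, solo-terminating queues of arbitrary integers, built from $r$ registers and $m=\Theta(\log^2n)$ CAS objects of unbounded size, with a large enough constant in $m$. Let $L^*$ be the least $L$ for which some such queue has the following property: for all speeds and all operations invoked back to back, its first $n^2$ steps are $L$-fair with probability above $1/2$. Then*

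$$\Omega\big(n^{1/(4r+2)}/\log^3n\big)\ \le\ L^*\ \le\ O\big(n^{1/(4r+2)}\log^2n\big).$$

*In particular, $L^*$ is polylogarithmic in $n$ if and only if $r=\Omega(\log n/\log\log n)$.*

## A Unfairness of the original 2-DNB queue algorithm

The queue of [9], like that of [6], allocates mutable list nodes. It does not have a fixed set of base objects, so Theorem 3 does not cover it. A direct argument shows that it is unfair even in the long run.

**Observation 15.** *Let $x\ge1$ be an integer. Run the queue of [9] with one enqueuer $p$ of speed 1 and $x^2$ enqueuers of speed $1/x$. By any integer time $t\ge1$, in expectation, $p$ completes $\Omega(t)$ operations and each other process completes $O(t/x^2)$. The constants do not depend on $x$.*

*Proof.* To append a node, a process reads the tail pointer and later applies a CAS to the *next* field of the last node. Both steps come after the previous append. So each gap between consecutive appends contains an integer time, or two steps of one process in the same unit interval.

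The expected number of such pairs of steps per unit interval is $\sum_qs_q^2/2=1$. Hence at most $2t+1$ nodes are appended by time $t$, in expectation. Each completed enqueue has its own node, so symmetry among the slow processes gives the second bound.

In any unit interval, with probability at least $1/2$, no slow process takes two steps. Each of their CAS steps on a *next* field then targets a node that was in the list when the interval began. So they append at most one node during the interval.

Consider a failed attempt of $p$ to append that lies within this interval. Either it loses its CAS to that one node, or it finds the tail pointer lagging and leaves it advanced. The second case occurs at most once for the node that was last at the start, and at most once for the node appended by a slow process. So at most three such attempts fail, and $p$ completes an enqueue within a constant number of steps. Independently of the slow processes, $p$ takes that many steps in the interval with constant probability. ∎
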